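# Nonlinear Structured Signal Estimation with Rough Links and Unknown Designs: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of a sparse or low-rank signal observed through a known nonlinear link, when the covariate distribution is unknown. Existing efficient methods need either a very regular link or a very special design. We determine how one kind of regularity can be exchanged for the other. Suppose that the link is α-Hölder and the covariate density is β-Hölder. If α+β>1, an annealed iterative hard thresholding (IHT) algorithm converges geometrically to the statistical accuracy of the linear model. It needs a start within constant distance of the signal, and none when the link is close to a monotone bi-Lipschitz function. If α+β<1, no polynomial-time estimator attains any polynomial rate, unless worst-case lattice problems have efficient quantum algorithms. This holds even for nearly linear links and nearly Gaussian designs, where exhaustive search remains nearly optimal. When the covariate density is Lipschitz, the algorithm handles every locally bounded, nonconstant link, without monotonicity or continuity.

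## 1 Introduction

High-dimensional linear regression can be solved efficiently with almost no knowledge of the covariate distribution. We ask how much of this survives in the model

$$Y=f(\langle X,\Theta^*\rangle)+\epsilon, \tag{1.1}$$

where the link $f$ is known, the noise is centered given $X$, and the law of $X$ is unknown. The signal $\Theta^*$ is an $s^*$-sparse vector in $\mathbb R^d$ or an $m_1\times m_2$ matrix of rank $s^*$. We normalize it to unit Euclidean norm, as links such as $\mathrm{sign}(u)$ require. Set
$$k=s^*\log(ed/s^*)\qquad\text{or}\qquad k=s^*(m_1+m_2)$$
in the two cases. Then $\sqrt{k/n}$ is the rate of the linear model with $n$ independent observations.

Zhang, Yang and Wang (2018) analyzed IHT for this model under a restricted isometry condition, assuming that $f'$ lies between two positive constants. They pointed out a trade-off: results for general links rely on Gaussian or elliptical covariates, whereas results for general covariates restrict the link. They asked for an extension to links such as $u^2$ and $\mathrm{sign}(u)$. This leaves open whether the trade-off is inherent, and if so, where its boundary lies.

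A natural way to handle a rough link is to replace it by a version $f_\delta$ smoothed at the scale $\delta$ of the current error. Under a Gaussian design, the discarded oscillations $f-f_\delta$ average out. Under an unknown design, they may resonate with oscillations of the covariate density. If these two oscillations have sizes $\delta^\alpha$ and $\delta^\beta$, they create a bias of order $\delta^{\alpha+\beta}$, while the useful signal has order $\delta$. Progress therefore requires
$$\alpha+\beta>1, \tag{1.2}$$
which is also the condition in the integration theorem of Young (1936).

We show in §3 that (1.2) is the boundary for all polynomial-time methods. Above it, IHT with a shrinking bandwidth contracts the error geometrically until
$$\|\widehat\Theta-\Theta^*\|\le C\sqrt{k/n}. \tag{1.3}$$
Below it, the resonance can erase all the signal that an efficient algorithm can see, although the data still determine $\Theta^*$ at nearly the rate (1.3).

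**Related Work.** Monotone links with controlled slope are treated under general designs by Kakade et al. (2011) and Zhang, Yang and Wang (2018). General links are mostly studied under Gaussian designs; see Plan and Vershynin (2016), Barbier et al. (2019), Damian et al. (2024) and Abdalla, Balan and Chen (2026). Chen and Maleki (2026) give a general framework for IHT whose main condition is verified model by model. Bruna, Pillaud-Vivien and Zweig (2023) study non-monotone links under spherically symmetric or approximately Gaussian designs.

The sign link has its own literature. Matsumoto and Mazumdar (2022) obtain the fast rate for Gaussian measurements. Non-Gaussian measurements are considered by Ai et al. (2014), by Dirksen and Mendelson (2021) with dithering, and by Zhang, Shen and Awasthi (2020) under log-concavity. To our knowledge, no earlier efficient method covers arbitrary links under unknown designs that are far from symmetric.

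Our algorithm borrows the idea of smoothing at a scale tied to the error. It appears in location estimation (Gupta et al., 2022) and in the learning of monotone links under Gaussian covariates (Zarifis et al., 2025). We use a band-limited kernel, so that a maximal inequality in the style of Peetre (1975) controls the curvature of the smoothed link. The analysis of the truncation step follows Jain, Tewari and Kar (2014) and Liu and Barber (2020).

Our lower bound starts from the continuous learning with errors (CLWE) problem of Bruna et al. (2021). Song, Zadik and Bruna (2021) used it to show that rapidly oscillating periodic links are hard under Gaussian designs. Our hard links are close to the identity and are easy under Gaussian designs. We also draw on moment matching (Diakonikolas, Kane and Stewart, 2017) and on rejection sampling from lattice problems (Diakonikolas et al., 2022).

**Summary of Contributions.** First, we give one IHT algorithm for sparse and low-rank signals that applies to general links and unknown designs. Its sample size is determined by an explicit functional of the link. Second, we prove that its regularity requirement is sharp among polynomial-time algorithms, under a standard worst-case hardness assumption.

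**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the norm of $L^2(\mathbb R)$. The *size* of a vector is its number of nonzero entries, and the size of a matrix is its rank. The map $\mathrm{Trunc}(\cdot,s)$ returns a nearest point of size at most $s$. The Hölder seminorm is $[g]_\alpha=\sup_{x\ne x'}|g(x)-g(x')|/\|x-x'\|^\alpha$. We put $U=\langle X,\Theta^*\rangle$ and assume that the ambient dimension is at least three.

**Organization.** The algorithm is described in §2 and the results are stated in §3. Examples follow in §4, and §5 concludes. The proofs are in §A–§C.

## 2 Parameter Estimation via Annealed Iterative Hard Thresholding

The algorithm uses the link only on a window. Fix $R>0$ and set
$$I=[-2R,2R],\qquad w(u)=(R-|u|)_+^2 .$$
Let $\bar f$ agree with $f$ on $I$ and take the nearest endpoint value outside $I$.

Fix an even Schwartz probability density $K$ whose Fourier transform is nonnegative and supported in $[-1,1]$. For example, take the inverse transform of a nonnegative even bump on $[-1/2,1/2]$, square it and normalize. Fourier inversion gives $K\ge K(0)\cos 1>0$ on $[-1,1]$. Define
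$$f_\delta(u)=\int K(x)\bar f(u-\delta x)\,dx,\qquad S(\delta)=\delta\|wf_\delta'\|_2,\qquad N(\delta)=\|w(\bar f-f_\delta)\|_2 .$$
Thus $S(\delta)$ measures the signal available at resolution $\delta$, and $N(\delta)$ measures what smoothing discards. Neither depends on the design.

**Algorithm 1** (annealed IHT)

1. **Input:** truncation level $s$, step size $\eta$, bandwidth $\delta_0$, factor $\mu\in(0,1)$, batch sizes $n_0,\dots,n_{T-1}$.
2. **Initialization:** a point $\Theta^{(0)}$ of unit norm and size at most $s$.
3. **For** $t=0,\dots,T-1$, with $\delta=\delta_t=\mu^t\delta_0$:
   - Take $n_t$ fresh observations. Draw independent $\xi_i\sim K$ and set $v_i=\langle X_i,\Theta^{(t)}\rangle+\delta\xi_i$.
   - Compute
   $$D^{(t)}=\frac{1}{n_t\|wf_\delta'\|_2^2}\sum_{i=1}^{n_t}w(v_i)^2f_\delta'(v_i)\,[Y_i-f_\delta(v_i)]\,X_i. \tag{2.1}$$
   - Let $\Theta^{(t+1)}$ be $\mathrm{Trunc}(\Theta^{(t)}+\eta D^{(t)},s)$, rescaled to unit norm.
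4. **Output:** $\Theta^{(T)}$.

The direction (2.1) is a weighted negative gradient of the nonlinear least-squares loss for the link $f_\delta$. The perturbations $\xi_i$ are drawn by the algorithm and do not alter the measurements. We assume that $f_\delta$ and $f_\delta'$ can be evaluated. For Hölder or monotone links this is one-dimensional quadrature.

## 3 Theoretical Results

We begin with the link. Throughout, $L\ge1$ is a constant.

**Assumption 3.1.** The link is measurable, $|f|\le L$ on $I$, and $S(\delta)\ge\delta/L$ for $0<\delta\le1/L$.

For large enough $L$, this holds for every $f$ that is bounded on $I$ and not almost everywhere constant on $(-R,R)$. Indeed, choose a smooth $\psi$ with compact support in $(-R,R)$ and $\int f\psi'\ne0$. Then $|\int f_\delta\psi'|\le\|\psi/w\|_2\,S(\delta)/\delta$, and the left side has a positive limit.

The next assumption concerns only three-dimensional marginals of the design.

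**Assumption 3.2.** There is $\beta\in(0,1]$ with the following property. Whenever $\Theta^*,E_1,E_2$ are orthonormal, $(U,\langle X,E_1\rangle,\langle X,E_2\rangle)$ has a density $p(u,z)$, $z\in\mathbb R^2$, such that for all $u,u'\in I$,
$$\int z_1^2\,p(u,z)\,dz\ge\frac1L,\qquad \int e^{\|z\|/L}p(u,z)\,dz\le L,$$
$$\int e^{\|z\|/L}\,|p(u,z)-p(u',z)|\,dz\le L|u-u'|^\beta .$$

No symmetry, independence or centering is required. We also need a tail condition.

**Assumption 3.3.** We have $\mathbb E[Y\mid X]=f(U)$ on $\{U\in I\}$. For every unit $V$,
$$\mathbb E\exp\big((1+|Y|)\,|\langle X,V\rangle|/L\big)\le2,$$
both unconditionally and conditionally on $U=u$ for $u\in I$.

The interaction between link and design is measured by
$$\kappa(\delta)=\delta^\beta\Big(1+\frac{N(\delta)}{S(\delta)}\Big).$$

**Theorem 3.4.** Under Assumptions 3.1–3.3, there are constants $c,\mu,\eta\in(0,1)$ and $A,C_0,C_1\ge1$, depending only on $(L,R)$, with the following property. Let $s=\lceil C_0s^*\rceil$, $\delta_0\le1/L$ and $\|\Theta^{(0)}-\Theta^*\|\le\delta_0/A$. Suppose that
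$$\kappa(\delta_t)\le c\quad\text{and}\quad n_t\ge C_1\frac{k+T-t}{S(\delta_t)^2}\qquad\text{for }0\le t<T.$$
Then, with probability at least $1-e^{-k}$, Algorithm 1 satisfies
$$\|\Theta^{(t)}-\Theta^*\|\le\mu^t\delta_0/A\qquad\text{for all }t\le T.$$

**Corollary 3.5.** Let Assumptions 3.1–3.3 hold, with $S(\delta)\ge\delta^a/L$ for $\delta\le1/L$ and some $a\in(0,1]$. The value $a=1$ is always admissible. Suppose that one of the following holds:

1. $f$ is $\alpha$-Hölder on $I$ and $\alpha+\beta>1$;
2. $\beta=1$, with no further condition on $f$;
3. $f$ is monotone on $I$.

Then there are $r_0,C>0$, depending only on $f,a,\beta,L,R$, such that the following holds. Started within $r_0$ of $\Theta^*$ and using at most $n$ observations in total, Algorithm 1 attains
$$\|\Theta^{(T)}-\Theta^*\|\le C(k/n)^{1/(2a)}$$
with probability at least $1-e^{-k}$.

To show that the threshold is sharp, we use a class on which initialization is not an issue.

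**Definition 3.6.** Fix $B\ge1$, $\alpha,\beta\in(0,1]$ and $0<\zeta\le1/(2B)$. The class $\mathcal C(\alpha,\beta,\zeta)$ consists of the models (1.1) with independent $\mathcal N(0,1)$ noise in which:

- $f=f_0+g$, where $f_0(0)=0$, $f_0'\in[1/B,B]$, $|g|\le\zeta$ and $[g]_\alpha\le1$;
- $X$ has density $q$ relative to the standard Gaussian law, where $1/2\le q\le2$ and $[q]_\beta\le1$.

An estimator knows $f$ and $s^*$, but not $q$.

The *lattice assumption* is that no polynomial-time quantum algorithm approximates the worst-case shortest independent vectors problem within a polynomial factor.

**Theorem 3.7.**

(a) If $\alpha+\beta>1$, there are $\zeta_0,C>0$, depending only on $\alpha,\beta,B$, with the following property. On $\mathcal C(\alpha,\beta,\zeta_0)$, a polynomial-time IHT algorithm started from zero has error at most $C\sqrt{k/n}$ with probability at least $1-2e^{-k}$.

(b) Suppose $\alpha+\beta<1$ and the lattice assumption holds. Fix any $\zeta$ and any $c_0\in(0,1)$. Then no randomized algorithm using $\mathrm{poly}(d)$ time and observations has error at most $d^{-c_0}$ with probability at least $2/3$ throughout $\mathcal C(\alpha,\beta,\zeta)$. This holds for vectors with $s^*\le d^{c_0}$ and for $d\times d$ matrices of rank one. It holds even if the algorithm is given a point within $5d^{-c_0}$ of $\Theta^*$.

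(c) For all $\alpha,\beta,\zeta$, least squares over a finite net has error $O(\sqrt{k\log n/n})$ on $\mathcal C(\alpha,\beta,\zeta)$, with probability $1-O(n^{-1/2})$.

**Remark 3.8.** Part (b) excludes every polynomial-time bound of the form $\mathrm{poly}(d)\,n^{-c}$ with $c>0$. Part (c) shows that this obstruction is computational. In the hard instances, the link converges uniformly to the identity and $q$ converges uniformly to one. The same link is easy under a Gaussian design, and the same design is easy with a linear link. The design depends on $\Theta^*$, so the result uses the fact that it is unknown.

## 4 Examples

### 4.1 Designs

**Hölder perturbations of a Gaussian.** In Definition 3.6, $p(u,z)$ is a Gaussian density times an average of $q$ over the remaining independent coordinates. Assumption 3.2 follows with the same $\beta$, and Assumption 3.3 holds as well.

**Perturbed sub-Gaussian designs.** Let $X=X_0+\sigma G$, where $X_0$ is any sub-Gaussian vector, possibly discrete or with dependent entries, and $G$ is an independent standard Gaussian. Then $p$ is a mixture of Gaussian densities of variance $\sigma^2$, and the density of $U$ is bounded below on $I$. Differentiating in $u$ gives Assumption 3.2 with $\beta=1$, for every $R$. Assumption 3.3 holds if $f$ grows at most linearly and the noise is independent and sub-Gaussian.

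**Isotropic log-concave designs.** Here $p(x)\le Ce^{-\|x\|/C}$, and $p\ge1/C$ on a ball of radius $3R$ for a small absolute $R$ (Lovász and Vempala, 2007). Suppose first that $p$ is smooth and positive. Comparing $(u,z)$ with $(u\pm R,0)$ and using the concavity of $\log p$ gives
$$R\,|\partial_up|\le Cp-z\cdot\nabla_zp\qquad(u\in I).$$
Multiplying by $e^{\|z\|/L}$ and integrating by parts in $z$ gives Assumption 3.2 with $\beta=1$. The general case follows by Gaussian convolution and Fatou's lemma. Assumption 3.3 holds for bounded responses.

### 4.2 Links

**One-bit measurements.** For $f=\mathrm{sign}$ we have $\delta f_\delta'(u)=2K(u/\delta)$, so $S(\delta)\asymp\sqrt\delta$. Corollary 3.5 gives error $O(k/n)$ from a constant-radius start, for every $\beta>0$.

**Phase retrieval.** For $f(u)=u^2$ with bounded noise, clip $Y$ at a level exceeding all its possible magnitudes on $\{U\in I\}$. This preserves the conditional mean on the window and makes the response bounded. Corollary 3.5 gives error $O(\sqrt{k/n})$ from a constant-radius start, for every $\beta>0$.

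## 5 Conclusions

The trade-off between assumptions on the link and on the design is inherent to efficient estimation, and its boundary is $\alpha+\beta=1$. Annealed IHT attains the linear-model rate above this boundary. Below it, all polynomial rates are lost under the lattice assumption.

We do not settle the boundary case itself. For links far from monotone, our guarantee is local. Some such restriction is necessary, since finding an initial estimate can be hard even for Gaussian designs (Song, Zadik and Bruna, 2021).

## A The Truncation Step

Let $\|D\|_\circ$ be the supremum of $\langle D,V\rangle$ over unit $V$ of size at most $3s$.

**Lemma A.1.** For $M\ge1$, put $\eta=1/(2M^3)$ and $\nu=1/(4M)$. There are $C_0>2$ and $\mu_0<1$, depending only on $M$, with the following property. Let $s\ge C_0s^*$, let $\Theta$ have size at most $s$, and put $\Delta=\Theta-\Theta^*$. If
$$\|\Delta\|\le r,\qquad \|D\|_\circ\le Mr,\qquad \langle D,\Delta\rangle\le-\|\Delta\|^2/M+\nu r^2,$$
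then $\|\mathrm{Trunc}(\Theta+\eta D,s)-\Theta^*\|\le\mu_0r$.

*Proof.* We treat matrices; vectors may be viewed as diagonal matrices. Write $\Theta+\eta D=\Theta^++E$, where $\Theta^+$ is the truncation. Let $\Delta^+=\Theta^+-\Theta^*$, and let $\tau$ be the operator norm of $E$.

The top $s$ singular values of $\Theta^+$ are at least $\tau$, so $\|\Delta^+\|\ge\tau\sqrt{s-s^*}$. Let $P$ project onto the orthogonal complement of the column space of $\Theta^+$. Then $E=PE$ and $P\Theta^*=-P\Delta^+$. Hence
$$-\langle E,\Delta^+\rangle=\langle E,P\Theta^*\rangle\le\tau\sqrt{s^*}\,\|\Delta^+\|\le\vartheta\|\Delta^+\|^2,\qquad \vartheta=\sqrt{s^*/(s-s^*)}.$$
Since $\Delta^+=\Delta+\eta D-E$, this gives $(1-\vartheta)\|\Delta^+\|^2\le\langle\Delta^+,\Delta+\eta D\rangle$.

Let $\Pi$ project onto $\mathrm{span}(\Delta,\Delta^+)$, whose elements have size at most $3s$. Then
$$(1-\vartheta)^2\|\Delta^+\|^2\le\|\Delta+\eta\Pi D\|^2\le\Big(1-\frac{2\eta}M+2\eta\nu+\eta^2M^2\Big)r^2=\Big(1-\frac\eta M\Big)r^2 .$$
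Taking $C_0$ large completes the proof. ∎

## B Proofs of the Upper Bounds

In §B.1 and §B.2, constants $C$ depend only on $(L,R)$ and the fixed kernel, unless stated otherwise.

### B.1 Auxiliary Lemmas

Fix $\delta\le1/L$ and drop it from $S,N,\kappa$. We repeatedly use $\delta\le LS$. Put
$$h=f_\delta,\qquad \varphi=\delta w^2h',\qquad G(y,v)=\varphi(v)\,[y-h(v)],\qquad \omega(t)=1+|t|/\delta .$$
The direction (2.1) is $\delta/S^2$ times the average of $G(Y_i,v_i)X_i$. Define the envelopes
$$H(u)=\delta\int(1+|x|)^{-4}|h'(u+\delta x)|\,dx,\qquad W=w+\delta^2,\qquad\Phi=WH .$$

**Lemma B.1.** We have $H\le C$ and $|\varphi|\le C$. Moreover, wherever the derivatives exist,
$$\delta|h'(u+t)|+\delta^2|h''(u+t)|\le C\omega(t)^4H(u), \tag{B.1}$$
$$|\varphi(u+t)|+\delta|\varphi'(u+t)|\le C\omega(t)^8W(u)\Phi(u), \tag{B.2}$$
$$\int_I\Phi^2+\mathbb E\,\Phi(U)^2\le CS^2. \tag{B.3}$$

*Proof.* The first two bounds follow from $\delta|h'|\le L\int|K'|$.

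Choose a Schwartz function $\Gamma$ whose Fourier transform equals one on $[-1,1]$. Then $K=K*\Gamma$, so
$$h'(u+t)=\int\Gamma(t/\delta-x)\,h'(u+\delta x)\,dx .$$
The same formula holds for $\delta h''(u+t)$ with $\Gamma'$ in place of $\Gamma$. Both kernels are bounded by $C\omega(t)^4(1+|x|)^{-4}$, which proves (B.1).

Since $\sqrt w$ is 1-Lipschitz, we have $W(u+t)\le2\omega(t)^2W(u)$ and $\delta|w'|\le W$. Together with (B.1), these give (B.2).

Finally, $w(u)\le2w(u+\delta x)+2\delta^2x^2$ gives
$$\Phi(u)\le2\int(1+|x|)^{-4}\,|\delta wh'|(u+\delta x)\,dx+C\delta^2 .$$
By Minkowski's inequality, $\int_I\Phi^2\le C(S^2+\delta^4)\le CS^2$. The density of $U$ is at most $L$ on $I$, and $\Phi\le C\delta^2$ off $[-R,R]$. This proves (B.3). ∎

The next lemma is the main step.

**Lemma B.2.** Let $\|\Theta\|=1$ and $r=\|\Theta-\Theta^*\|\le\delta$. Let $D$ be the direction (2.1) at $\Theta$, and put $\mathcal E=(r/\delta)^2+\kappa$. There is $C_2=C_2(L,R)\ge 1$ such that
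$$\|\mathbb ED\|\le C_2(r+\delta\mathcal E),\qquad \langle\mathbb ED,\Theta-\Theta^*\rangle\le-\frac{r^2}{2L}+C_2r\delta\mathcal E .$$

*Proof.* Write $\Theta=(1-r^2/2)\Theta^*-\rho E_1$, where $E_1\perp\Theta^*$ has unit norm and $\rho^2=r^2-r^4/4$. Fix a unit $V=c_0\Theta^*+c_1E_1+c_2E_2$, with $\Theta^*,E_1,E_2$ orthonormal. Put $Z_j=\langle X,E_j\rangle$ and
$$P(u,z)=(c_0u+c_1z_1+c_2z_2)\,p(u,z)\,\mathbf 1\{u\in I\}.$$
We claim that
$$\mathbb E\big[G(Y,\langle X,\Theta\rangle+\delta\xi)\langle X,V\rangle\big]=\frac\rho\delta\int(\delta wh')^2(v)\Big[\int z_1P(v,z)\,dz\Big]dv+O(S^2\mathcal E). \tag{B.4}$$

*Step 1: removing the radial displacement.* By (B.2),
$$|\partial_vG(Y,U+t)|\le C\delta^{-1}(1+|Y|)\,\omega(t)^8\Phi(U).$$
Replace $\langle X,\Theta\rangle$ by $U-\rho Z_1$, a change of $r^2U/2$. Along this change, $\omega(t)\le1+|\xi|+|Z_1|+|U|$. By Cauchy–Schwarz, Assumption 3.3 and (B.3), the error is at most
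$$Cr^2S/\delta\le C(r/\delta)^2S^2.$$

*Step 2: restricting to the window.* We have $W\Phi\le C\delta^4$ off $[-R,R]$. By (B.2), the event $U\notin I$ therefore contributes $O(\delta^4)$. On its complement we replace $Y$ by its conditional mean. What remains is
$$\iiint K(x)\,F(u,\delta x-\rho z_1)\,P(u,z)\,dz\,du\,dx, \tag{B.5}$$
where $F(u,t)=\varphi(u+t)\,[\bar f(u)-h(u+t)]$.

*Step 3: bounding the resonance.* We replace $P(u,z)$ by $P(u+\delta x,z)$ in (B.5). By (B.1), (B.2) and $\rho\le\delta$,
$$|F(u,\delta x-\rho z_1)|\le C(1+|x|)^{13}(1+\|z\|)^{13}\,\Phi(u)\big[W|\bar f-h|+\Phi\big](u).$$
For $|u|\le R$, Assumption 3.2 gives
$$\int(1+\|z\|)^{13}\,|P(u,z)-P(u+\delta x,z)|\,dz\le C|\delta x|^\beta .$$
This remains true when $u+\delta x\notin I$, because then $|\delta x|>R$.

By Cauchy–Schwarz and (B.3), the region $|u|\le R$ thus contributes an error of at most
$$C\delta^\beta S\,(N+\delta^2+S)\le C\kappa S^2 .$$
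The region $|u|>R$ contributes $O(\delta^4)$. Indeed, $\Phi$ and the bracket are both $O(\delta^2)$ there, and $(1+\|z\|)^{13}|P|$ has bounded integral. Note that $\delta^4\le L^2\kappa S^2$.

*Step 4: the main term.* Substitute $v=u+\delta x$ and use $\int K(x)\bar f(v-\delta x)\,dx=h(v)$. The integral becomes
$$\iint\varphi(v-\rho z_1)\,[h(v)-h(v-\rho z_1)]\,P(v,z)\,dz\,dv .$$
By Taylor's theorem, (B.1) and (B.2),
$$\big|\varphi(v-t)[h(v)-h(v-t)]-t\varphi(v)h'(v)\big|\le C(t/\delta)^2\omega(t)^{12}\Phi(v)^2 .$$
By (B.3), this remainder integrates to $O((r/\delta)^2S^2)$. This proves (B.4).

The bracket in (B.4) is at most $C$ in magnitude. When $V=E_1$, it is at least $1/L$ on $I$. Multiplying by $\delta/S^2$ gives
$$\|\mathbb ED\|\le C(r+\delta\mathcal E),\qquad\langle\mathbb ED,E_1\rangle\ge\rho/L-C\delta\mathcal E .$$
The lemma follows from $\Theta-\Theta^*=-\rho E_1-r^2\Theta^*/2$, together with $\rho^2\ge r^2/2$ and $r^2\le\delta\mathcal E$. ∎

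**Lemma B.3.** In the setting of Lemma B.2, suppose that $D$ uses $n'$ observations and $s=\lceil C_0s^*\rceil$. For $x>0$, with probability at least $1-e^{-x}$,
$$\|D-\mathbb ED\|_\circ\le C\delta\left(\sqrt{\frac{k+x}{n'S^2}}+\frac{k+x}{n'S^2}\right),$$
where $C$ may also depend on $C_0$.

*Proof.* Fix a unit $V$. Put
$$\Xi=(1+|Y|)|\langle X,V\rangle|,\qquad \Omega=1+|\xi|+|\langle X,\Theta-\Theta^*\rangle|/\delta .$$
By Lemma B.1, $|G(Y,v)\langle X,V\rangle|\le C\,\Xi\min\{1,\Omega^8\Phi(U)\}$. Hence, for integers $j\ge2$,
$$\mathbb E|G(Y,v)\langle X,V\rangle|^j\le C^j\,\mathbb E\big[\Xi^j\Omega^{16}\Phi(U)^2\big]\le C^jj!\,S^2 .$$
For the last step, on $\{U\in I\}$ use conditional Cauchy–Schwarz, Assumption 3.3 and (B.3). On $\{U\notin I\}$ use $\Phi^2\le C\delta^4\le CS^2$.

Bernstein's inequality now bounds the deviation in direction $V$. The unit elements of size at most $3s$ have a $1/4$-net of cardinality $e^{Ck}$. This follows by counting supports for vectors, and from Candès and Plan (2011, Lemma 3.1) for matrices. A difference of two such elements splits into two orthogonal pieces of size at most $3s$. So $\|\cdot\|_\circ$ is at most twice the maximum over the net, and a union bound finishes the proof. ∎

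### B.2 Proof of Theorem 3.4

Apply Lemma A.1 with $M=\max\{2L,C_2+1\}$ to obtain $\eta,\nu,\mu_0,C_0$. Put $\mu=(1+\mu_0)/2$. Choose $A$ so large that
$$C_2/A\le\nu/4\qquad\text{and}\qquad \mu_0(1-1/A)^{-1/2}\le\mu,$$
and set $c=\nu/(4AC_2)$.

Let $r_t=\delta_t/A$, and suppose inductively that $\|\Theta^{(t)}-\Theta^*\|\le r_t$. In Lemma B.2 we then have
$$C_2\delta_t\mathcal E\le C_2r_t(1/A+Ac)\le\nu r_t/2 .$$
The batch is independent of $\Theta^{(t)}$. For large $C_1$, Lemma B.3 gives $\|D^{(t)}-\mathbb ED^{(t)}\|_\circ\le\nu r_t/2$, except with probability $e^{-k-(T-t)}$.

Lemma A.1 therefore applies, and the truncated point lies within $\mu_0r_t$ of $\Theta^*$. For any $V$ with $\|V-\Theta^*\|=e<1$,
$$\Big\|\frac V{\|V\|}-\Theta^*\Big\|^2=\frac{e^2-(1-\|V\|)^2}{\|V\|}\le\frac{e^2}{1-e}.$$
Hence $\|\Theta^{(t+1)}-\Theta^*\|\le\mu r_t=r_{t+1}$. The failure probabilities sum to at most $e^{-k}$. ∎

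### B.3 Proof of Corollary 3.5

We first show that $\kappa(\delta)\to0$. Assumption 3.1 gives
$$\kappa(\delta)\le\delta^\beta+L\delta^{\beta-1}N(\delta).$$
In case 1, $N(\delta)\le C\delta^\alpha$. In case 2, $N(\delta)\to0$ because $f_\delta\to\bar f$ in $L^2(I)$.

In case 3, assume without loss of generality that $f$ is nondecreasing. Positivity of $K$ on $[-1,1]$ gives
$$\bar f(v+\delta/2)-\bar f(v-\delta/2)\le C\delta h'(v).$$
Summing over adjacent intervals and using (B.1), we get $|\bar f(u)-\bar f(u-\delta x)|\le C(1+|x|)^5H(u)$. Thus $w|\bar f-h|\le C\Phi$. By (B.3), $N\le CS$ and $\kappa\le C\delta^\beta$.

Now fix $\delta_0\le1/L$ with $\kappa\le c$ on $(0,\delta_0]$, and put $r_0=\delta_0/A$. Take $n_t=\lceil C_1L^2(k+T-t)\delta_t^{-2a}\rceil$. Summing the geometric series gives $\sum_{t<T}n_t\le Ck\delta_T^{-2a}$. Choose the largest $T$ for which this bound is at most $n$, or $T=0$ if there is none. Then $\delta_T\le C(k/n)^{1/(2a)}$. ∎

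### B.4 Proof of Theorem 3.7(a)

Take $R=1$. By §4.1, Assumptions 3.2 and 3.3 hold with $L$ depending only on $B$. Integration by parts gives
$$\int wf_\delta'=\int wf_0'+O(\zeta+B\delta),$$
which is bounded below when $\zeta$ and $\delta$ are small. By Cauchy–Schwarz, Assumption 3.1 holds. Also $N(\delta)\le C\delta^\alpha$. So Corollary 3.5 applies with $a=1$, and with $r_0$ and $C$ uniform over the class for all small $\zeta$.

It remains to reach radius $r_0$. Starting from zero, iterate $\Theta\leftarrow\mathrm{Trunc}(\Theta+\eta D,s)$, where $D$ is a fresh-batch average of $[Y-f(\langle X,\Theta\rangle)]X$. This is the direction used by Kakade et al. (2011).

The matrix $\mathbb E[X\otimes X]$ has eigenvalues in $[1/2,2]$. Therefore, with $\Delta=\Theta-\Theta^*$,
$$\langle\mathbb ED,\Delta\rangle\le-\frac{\|\Delta\|^2}{2B}+3\zeta_0\|\Delta\|,\qquad\|\mathbb ED\|\le2B\|\Delta\|+3\zeta_0 .$$
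While $\|\Delta\|\le1$, the summands are uniformly sub-exponential. Bernstein's inequality and the net above give $\|D-\mathbb ED\|_\circ\le\zeta_0$ with probability $1-e^{-x}$, using $C(k+x)/\zeta_0^2$ observations.

We may assume $L\ge2B$, so Lemma A.1 applies with the same $M,\eta,s$ as in §B.2. It contracts any error bound $r\in[4\zeta_0/\nu,1]$ by the factor $\mu_0$. After $O(\log(1/\zeta_0))$ steps the error is at most $4\zeta_0/\nu$, and normalization at most doubles it.

Choose $\zeta_0\le\nu r_0/8$. This stage uses $O(k)$ observations and fails with probability at most $e^{-k}$. We then run Algorithm 1. If $n$ is too small to reserve half the data for the first stage, the claimed bound is trivial for large $C$. ∎

### B.5 Proof of Theorem 3.7(c)

For unit $\Theta,\Theta'$ at distance $r$, put $F=f(\langle X,\Theta\rangle)-f(\langle X,\Theta'\rangle)$. Under the standard Gaussian law,
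$$\mathbb E[FX]=\lambda(\Theta-\Theta'),\qquad \lambda=\mathbb E[Uf(U)]\ge1/(2B).$$
Bessel's inequality gives $\mathbb EF^2\ge\lambda^2r^2$.

Since $|F|\le B|\langle X,\Theta-\Theta'\rangle|+1$, the event $|F|>M'$ contributes at most $\lambda^2r^2/2$ for a large constant $M'(B)$. Using $q\ge1/2$, we obtain $\mathbb E\min(F^2,1)\ge c'r^2$ under the true design.

Suppose the data come from $\Theta'$. Markov's inequality for the square root of the likelihood ratio shows that $\Theta$ fits at least as well with probability at most
$$\big(\mathbb Ee^{-F^2/8}\big)^n\le e^{-c''nr^2}.$$
An $n^{-1/\alpha}$-net of the parameter set has cardinality $e^{O(k\log n)}$. A union bound proves the claim when the signal belongs to the net.

Finally, moving $\Theta^*$ to its nearest net point changes the sample law by $O(1/n)$ in Kullback–Leibler divergence. By Pinsker's inequality, the change in total variation is $O(n^{-1/2})$. ∎

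## C Proof of the Lower Bound

We prove Theorem 3.7(b) using the following published result.

**Theorem C.1** (Bruna et al., 2021). Fix a positive integer $J$, and let $\mathbf a$ be a uniformly random unit vector in $\mathbb R^m$. A *planted* sample is a pair $(z,t)$ with
$$z\sim\mathcal N(0,I_m),\qquad t=m\langle\mathbf a,z\rangle+e\pmod{2\pi},\qquad e\sim\mathcal N(0,m^{-2J}).$$
In a *null* sample, $t$ is uniform and independent of $z$. Under the lattice assumption, no polynomial-time algorithm distinguishes planted samples from null samples with constant advantage.

This is their CLWE theorem after rescaling, with frequency $m/\sqrt{2\pi}\ge2\sqrt m$ and noise width $m^{-J}/\sqrt{2\pi}$.

Below, $m\to\infty$ with $J$ fixed, and implicit constants may depend on $J$. *Negligible* means smaller than every power of $1/m$. Real numbers are computed to inverse-polynomial precision.

### C.1 The Hard Instance

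Set
$$Q=\Big\lceil\frac3{\alpha(1-\alpha-\beta)}\Big\rceil,\qquad\gamma=m^Q,\qquad b=\frac{\gamma^{-\alpha}}2,\qquad\rho=\frac m\gamma .$$
These parameters do not depend on $J$, and they satisfy
$$b\le m^{-3},\qquad\rho/b\le2m^{-2}\gamma^{-\beta}. \tag{C.1}$$
In dimension $m+1$, define
$$f(u)=u+b\cos(\gamma u),\qquad\Theta^*=\big(\sqrt{1-\rho^2},\,\rho\mathbf a\big).$$
The perturbation $g(u)=b\cos(\gamma u)$ satisfies $[g]_\alpha\le1$, and $|g|\le\zeta$ for large $m$.

For $X=(x_0,z)$, write
$$u_0=\sqrt{1-\rho^2}\,x_0,\qquad v=\langle\mathbf a,z\rangle,\qquad\tau=\rho v/b,\qquad\phi=\gamma U=\gamma u_0+mv .$$
Then
$$f(U)=u_0+b(\tau+\cos\phi). \tag{C.2}$$

We choose the design so that the shift $\tau$ disappears on averaging over the fast phase $\phi$. Let $\mathrm{avg}$ denote the average over $\phi\in[0,2\pi]$ with $\tau$ held fixed, and let $T_j$ be the Chebyshev polynomials. Define
$$\pi_j(\tau)=2\,\mathrm{avg}\,T_j(\cos\phi-\tau),\qquad \pi(\tau,\phi)=1+\sum_{j=1}^J\pi_j(\tau)\cos j\phi .$$
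Each $\pi_j$ is a polynomial with $\pi_j(0)=0$.

By orthogonality, $\mathrm{avg}[\pi\,T_j(\cos\phi)]=\mathrm{avg}\,T_j(\cos\phi-\tau)$ for $0\le j\le J$. The identity extends to every polynomial of degree at most $J$. Applying it to $x\mapsto(x+\tau)^j$ gives
$$\mathrm{avg}\big[\pi(\tau,\phi)(\tau+\cos\phi)^j\big]=\mathrm{avg}\,\cos^j\phi,\qquad0\le j\le J. \tag{C.3}$$

Let $\chi(v)=\min\{1,(2-|v|/m)_+\}$. We take the design ratio $q$ proportional to $1+\chi(v)[\pi(\tau,\phi)-1]$.

On the support of $\chi$, (C.1) gives $|\tau|\le4\gamma^{-\beta}/m$. As a function of $X$, the perturbation $\chi(\pi-1)$ therefore has supremum $O(\gamma^{-\beta}/m)$ and Lipschitz constant $O(\gamma^{1-\beta}/m)$. By interpolation, its $\beta$-Hölder seminorm is $O(1/m)$.

Integrating first over $x_0$ shows that its Gaussian mean is $O(e^{-\gamma^2/4})$, so normalization has a negligible effect. The instance therefore belongs to $\mathcal C(\alpha,\beta,\zeta)$ for all large $m$.

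### C.2 Simulating the Observations

**Lemma C.2.** There is a polynomial-time procedure, not depending on $\mathbf a$, that takes one sample and either rejects or outputs a pair $(X,Y)$. It accepts with probability at least $1/3$, for both planted and null inputs. For a planted input, the accepted pair is within total variation distance $O(m^{-J})$ of an observation from the hard instance.

*Proof.* Put $y=Y-u_0$ and $\sigma=b(\tau+\cos\phi)$. By (C.2), the density of $(x_0,z,y)$ relative to the standard Gaussian law is $q\exp(y\sigma-\sigma^2/2)$.

The set $\mathcal G=\{\|z\|^2\le2m,\ |y|\le\log m\}$ has all but negligible probability under both laws. On $\mathcal G$ we have $\chi=1$ and $|\sigma|\le2b$. Expanding in $\sigma$ shows that the density equals $\Lambda+O(m^{-J})$ uniformly on $\mathcal G$, where
$$\Lambda(y,\tau,\phi)=\pi(\tau,\phi)\sum_{j=0}^J\frac{\mathrm{He}_j(y)\,b^j}{j!}\,(\tau+\cos\phi)^j$$
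and $\mathrm{He}_j$ are the Hermite polynomials.

By (C.3), $\Lambda_0(y):=\mathrm{avg}\,\Lambda$ does not depend on $\tau$. It equals $1+o(1)$ on $\mathcal G$. Hence
$$\Lambda=\Lambda_0(y)+\sum_{1\le|j|\le2J}P_j(y,\tau)\,e^{\mathrm ij\phi}. \tag{C.4}$$
Each $P_j$ is a polynomial in $\tau$ of bounded degree. On $\mathcal G$, its coefficients are $O(1)$ and its constant term is $O(b\log m)$.

Next we replace powers of $\tau$ by oscillations. Truncating the series of $\arcsin(\sin x)$ in powers of $\sin x$ gives a real trigonometric polynomial $\psi$ with $\psi(x)=x+O(|x|^{2J+1})$ near zero. On $\mathcal G$ we have $|v/m|\le\sqrt{2/m}$, so
$$\tau=\frac{m\rho}b\,\psi(v/m)+O(m^{-J}),\qquad \frac{m\rho}b\le\frac2m .$$
Substituting into (C.4), the density on $\mathcal G$ equals
$$\Lambda_0(y)+\mathrm{Re}\sum_{(j,l)\in\mathcal J}c_{jl}(x_0,y)\,e^{\mathrm i(jm+l/m)v}+O(m^{-J}). \tag{C.5}$$
Here $\mathcal J$ is a fixed finite set of integer pairs, all with $j\ne0$. The coefficients $c_{jl}$ are explicit, are $O(1/m)$, and do not depend on $\mathbf a$. Thus, up to the stated error, the hidden direction enters only through high frequencies.

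Given an input $(z',t)$, the procedure is as follows.

1. Draw $(j,l)$ uniformly from $\mathcal J$, and draw independent standard Gaussians $x_0,y$.
2. Put $z=\lambda z'$, where $\lambda=jm/(jm+l/m)=1+O(m^{-2})$.
3. Let $\varrho(z)$ be the ratio of the $\mathcal N(0,I_m)$ density to the $\mathcal N(0,\lambda^2I_m)$ density. Accept with probability
$$\tfrac12\,\mathbf 1_{\mathcal G}\;\varrho(z)\Big[\Lambda_0(y)+|\mathcal J|\,\mathrm{Re}\big(c_{jl}(x_0,y)e^{\mathrm ijt}\big)\Big].$$
4. On acceptance, output $X=(x_0,z)$ and $Y=u_0+y$.

On $\mathcal G$ we have $\varrho=1+O(1/m)$. The acceptance probability there is $1/2+o(1)$ for every $t$, so the procedure is well defined and accepts with probability at least $1/3$.

For a planted input,
$$\mathbb E[e^{\mathrm ijt}\mid z,j,l]=e^{\mathrm i(jm+l/m)v}\big(1+O(m^{-2J})\big).$$
The factor $\varrho$ restores the standard Gaussian reference law for $z$. Averaging over $(j,l)$, the accepted points have relative sub-density equal to half of (C.5) on $\mathcal G$, and zero elsewhere. Normalizing proves the lemma. ∎

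### C.3 Proof of Theorem 3.7(b)

Suppose that the excluded estimator exists. Put $d=\lceil(4/\rho)^{1/c_0}\rceil$, which is polynomial in $m$. Then $d^{-c_0}\le\rho/4$ and $m+1\le d^{c_0}$.

Place the hard signal in the first $m+1$ coordinates of $\mathbb R^d$, or in the first column of a $d\times d$ matrix. Fill the other covariate entries with independent standard Gaussians. This preserves membership in the class. For large $m$, the first basis element is within $5d^{-c_0}$ of $\Theta^*$, and we give it to the estimator.

The estimator uses at most $m^{D}$ time and observations, for a constant $D$ that does not depend on $J$. Take $J>D$. We distinguish planted from null samples by performing the following experiment twice, on disjoint samples.

1. Draw a Haar orthogonal matrix $O$, and replace each input $(z,t)$ by $(Oz,t)$.
2. Generate observations by Lemma C.2, and run the estimator for its allotted time.
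3. Extract coordinates $2,\dots,m+1$ of the output and multiply them by $O^\top$.

We declare "planted" if both resulting vectors are nonzero and their angle is at most $\pi/3$.

In the planted case, each simulated data set is within total variation distance $O(m^{D-J})=o(1)$ of the hard instance with direction $O\mathbf a$. With probability at least $4/9-o(1)$, both vectors are within $\rho/4$ of $\rho\mathbf a$. Their angle is then at most $2\arcsin(1/4)<\pi/3$.

In the null case, the rotated samples are independent of $O$. The two vectors are therefore independent and rotation invariant, and we declare "planted" with probability $o(1)$.

This is a polynomial-time distinguisher with constant advantage, contradicting Theorem C.1. ∎
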